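# Sharp step-size limits for the real-time proximal gradient method in linear MPC

Claude

*Autonomous unpublished manuscript*

## Abstract

The real-time proximal gradient method (PGM) for linear model predictive control (MPC) takes one projected gradient step per sample and shifts the result. It is known to be asymptotically stabilizing for step sizes below $2/L$, with $L$ the largest eigenvalue of the Hessian. This paper shows that closed-loop stability does not require a convergent optimizer. Under standard terminal conditions and polyhedral constraints, the closed loop is exponentially stable on the whole feasible set for a range of step sizes that extends strictly beyond $2/L$. For stable systems with input constraints only and the Lyapunov terminal cost, a frequency-domain test gives a step-size bound that holds for every horizon and strictly exceeds the long-horizon limit of $2/L$. If such a system has a single input and nonnegative impulse responses, the bound is exact: above it, all long horizons give an unstable closed loop. For unstable systems without eigenvalues on the unit circle, with the unstable modes zeroed at the end of the horizon, a horizon-independent range of step sizes replaces one that shrinks exponentially.

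*Keywords:* linear model predictive control, proximal gradient method, real-time iteration, convective instability.

## 1. Introduction

Model predictive control (MPC) computes its input from a constrained optimal control problem that is posed anew at every sample [2]. On small processors there is often time for only a few iterations on this problem. The optimizer then becomes part of the closed-loop dynamics, and its tuning affects stability.

One family of stability results rests on descent. If the iterations preserve feasibility and do not increase the cost, shifting the input trajectory makes the cost a Lyapunov function [3]. Feller and Ebenbauer [4] use this mechanism with relaxed barrier functions. Van Parys, Verbandt, Swevers and Pipeleers [1] use it with hard constraints and a single step of the proximal gradient method (PGM). Their main result, [1, Theorem 2], gives asymptotic stability for step sizes $\gamma\in(0,2/L)$, where $L$ is the largest eigenvalue of the Hessian.

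A second family rests on convergence of the optimizer. It requires sufficiently many iterations per sample [5, 6, 7] or sufficiently fast sampling [8, 9]. Neither family covers a step size at which the PGM increases the cost and fails to converge. To the best of our knowledge, no stability result is available in that regime.

This paper determines how far the step size of the unmodified algorithm of [1] can be increased. Its contributions are as follows.

1. Under the assumptions of [1], stability is exponential, and $L$ can be replaced by the curvature $L_0\le L$ along the feasible set. Under a regularity condition, which holds for polyhedral constraints, the range extends strictly beyond $2/L_0$ (Theorem 2).
2. For stable systems with input constraints only and the Lyapunov terminal cost, two explicit frequency-domain bounds give global exponential stability at a rate independent of the horizon. One holds for all horizons and the other for long horizons (Theorem 3). The first always exceeds the long-horizon limit of $2/L$.
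3. For single-input systems of this type, the second test is sharp when one frequency dominates. When the impulse responses are nonnegative, both bounds equal the exact threshold, which has a closed form (Theorem 4 and Corollary 1).

The mechanism behind items 2 and 3 is that a divergent PGM amplifies errors while the shift carries them out of the horizon. This is the distinction between convective and absolute instability known from fluid mechanics, and exponential weights and saddle points are its classical tools [10, 11]. The same tools describe the spectra of large Toeplitz matrices [12].

Several other ingredients are also known. The Hessian was related to the frequency response in [13, Ch. 11], where unstable modes are treated in reverse time, and in [14]. The horizon-independent bound for unstable systems follows from that idea. Frequency-domain multipliers were applied to exactly solved quadratic programs in [15] and to first-order methods in [16]. Receding-horizon gradient steps were interpreted as iterations on one fixed problem in [17].

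Section 2 states the control problem and Section 3 studies a single PGM step. Section 4 recalls the real-time scheme and Section 5 proves the stability and instability results. Section 6 evaluates the bounds on an example and Section 7 concludes.

## 2. Problem description

Consider the system
$$x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb U\subseteq\mathbb R^m .$$
Let $\phi(i,x,q)$ be the state reached from $x$ after $i$ samples of the input trajectory $q=(q(0),\dots,q(N-1))$. The MPC problem is to minimize
$$V_N(x,q)=\sum_{i=0}^{N-1}l(\phi(i,x,q),q(i))+V_f(\phi(N,x,q))=\tfrac12q^TFq+q^THx+\tfrac12x^TGx$$
over $\mathcal Q(x)=\{q\in\mathbb U^N\mid\phi(N,x,q)\in\mathbb X_f\}$. The minimizer is $q^*(x)$, and the set of feasible pairs is $\mathcal Z=\{(x,q)\mid q\in\mathcal Q(x)\}$.

**Assumption 1.** *The sets $\mathbb U$ and $\mathbb X_f$ are nonempty, closed and convex. The costs are $l(x,u)=\frac12x^TQx+\frac12u^TRu$ and $V_f(x)=\frac12x^TPx$, with $Q,R\succ0$ and $P\succeq0$. There is a map $\kappa_f:\mathbb X_f\to\mathbb U$ such that, for all $x\in\mathbb X_f$,*
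$$Ax+B\kappa_f(x)\in\mathbb X_f,\qquad V_f(Ax+B\kappa_f(x))-V_f(x)\le-l(x,\kappa_f(x)).$$

This is the assumption of [1], without compactness of the sets and without definiteness of $P$. Trajectories under $\kappa_f$ converge to zero, so $0\in\mathbb U$ and $0\in\mathbb X_f$. Moreover, $V_N$ is a positive definite quadratic form in $(x,q)$, and $F\succeq\alpha I$ with $\alpha=\mathrm{eig}_{\min}(R)$.

One result needs an additional condition.

**Assumption 2.** *There is a $c_0$ such that every nonempty $\mathcal Q(x)$ contains a $p$ with $\|p\|\le c_0\|x\|$.*

Since $0\in\mathcal Q(0)$, Hoffman's error bound [18] implies Assumption 2 when $\mathbb U$ and $\mathbb X_f$ are polyhedra.

Unmarked norms are Euclidean, $\nabla$ is the gradient in $q$, and $\rho(A)$ is the spectral radius. The letter $c$ denotes a positive constant that may change from line to line.

## 3. Proximal gradient method

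### 3.1. The convergence limit

For $(x,q)\in\mathcal Z$, a PGM step is
$$q^+=\operatorname{proj}_{\mathcal Q(x)}\big(q-\gamma\nabla V_N(x,q)\big).\tag{1}$$
The increment $d=q^+-q$ lies in the subspace $\mathcal D=\{d\mid\phi(N,0,d)\in\operatorname{span}\mathbb X_f\}$. Let $\Pi$ be the orthogonal projector on $\mathcal D$, and put
$$L=\mathrm{eig}_{\max}(F),\qquad L_0=\mathrm{eig}_{\max}(\Pi F\Pi)\le L ,$$
with the convention $2/0=\infty$. The projection inequality $d^T(d+\gamma\nabla V_N(x,q))\le0$ gives
$$V_N(x,q)-V_N(x,q^+)\ge\tfrac1\gamma\|d\|^2-\tfrac12d^TFd\ge\big(\tfrac1\gamma-\tfrac{L_0}2\big)\|d\|^2 .\tag{2}$$

Suppose that zero is interior to $\mathbb U$ and relatively interior to $\mathbb X_f$. For $x=0$ and small $q$, step (1) is then $q^+=(I-\gamma\Pi F)q$ on $\mathcal D$. For $\gamma>2/L_0$ the minimizer is thus an unstable fixed point of the PGM, and $2/L_0$ is called the convergence limit.

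### 3.2. One step at the convergence limit

At the convergence limit the cost need not decrease. The next theorem shows that a step without progress, taken at a small state, nearly reverses the sign of the input trajectory.

**Theorem 1.** *Let Assumptions 1 and 2 hold, $L_0>0$ and $\gamma=2/L_0$. There is a $c$ such that all $(x,q)\in\mathcal Z$ satisfy*
$$\|q^++q\|^2\le c\sqrt h\,\big(\sqrt\Delta+\|x\|\big),$$
*where $h=V_N(x,q)$ and $\Delta=h-V_N(x,q^+)\ge0$.*

*Proof.* Let $F_0$ be the restriction of $\Pi F$ to $\mathcal D$. Take $p$ from Assumption 2 and put
$$e=q-p,\qquad e^+=q^+-p,\qquad y=(I-\gamma F_0)e .$$
The set $\mathcal Q(x)-p$ lies in $\mathcal D$ and contains zero. The point $e^+$ is the projection on this set of $y'=y-\gamma\Pi\nabla V_N(x,p)$, so $\|y'-e^+\|^2\le\|y'\|^2-\|e^+\|^2$. All these vectors have norm at most $c\sqrt h$, and $\|y'-y\|\le c\|x\|$. Hence
$$\|y-e^+\|^2\le\|y\|^2-\|e^+\|^2+c\sqrt h\,\|x\| .$$
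Each eigenvalue $\nu$ of $\gamma F_0$ lies in $[2\alpha/L_0,2]$, so $\nu(2-\nu)\ge\frac{\alpha}{L_0}(2-\nu)^2$. Therefore
$$\tfrac{\alpha}{L_0}\|e+y\|^2\le\|e\|^2-\|y\|^2 .$$
Adding the last two displays yields
$$\|e+e^+\|^2\le\tfrac{2L_0}{\alpha}\big(\|e\|^2-\|e^+\|^2\big)+c\sqrt h\,\|x\| .$$

With $E=L_0I-F_0\succeq0$, expansion of $V_N(x,\cdot)$ around $p$ gives
$$L_0\big(\|e\|^2-\|e^+\|^2\big)=2\Delta+2\nabla V_N(x,p)^Td-(e+e^+)^TEd\le c\sqrt h\,\big(\sqrt\Delta+\|x\|\big).$$
The inequality uses $\Delta\le h$, the Cauchy–Schwarz inequality, and $d^TEd\le2\Delta$, which follows from (2). Finally, $q+q^+=e+e^++2p$ and $\|p\|^2\le c\sqrt h\,\|x\|$. $\square$

## 4. Real-time proximal gradient method MPC

### 4.1. Real-time PGM algorithm

Algorithm 1 of [1] gives the closed loop
$$\begin{aligned}
q_k^+&=\operatorname{proj}_{\mathcal Q(x_k)}\big(q_k-\gamma\nabla V_N(x_k,q_k)\big),\qquad u_k=q_k^+(0),\\
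x_{k+1}&=Ax_k+Bu_k,\\
q_{k+1}&=\big(q_k^+(1),\dots,q_k^+(N-1),\kappa_f(\phi(N,x_k,q_k^+))\big).
\end{aligned}\tag{3}$$
As in [1, Theorem 2], the projection is exact. For every $\gamma>0$, Assumption 1 makes $\mathcal Z$ positively invariant, and $h_k=V_N(x_k,q_k)$ satisfies
$$h_{k+1}\le V_N(x_k,q_k^+)-l(x_k,u_k).\tag{4}$$

The closed loop is called *exponentially stable on $\mathcal Z$* if there are $c$ and $\lambda<1$ such that $\|(x_k,q_k)\|\le c\lambda^k\|(x_0,q_0)\|$ for all $(x_0,q_0)\in\mathcal Z$. Since $V_N(x_k,q^*(x_k))\le h_k$, the error $q_k-q^*(x_k)$ then also decays exponentially.

### 4.2. Practical implementation

The implementations in [1, Section 4.2] use the following terminal ingredients, which satisfy Assumption 1 whenever $0\in\mathbb U$.

> **(T)** $\mathbb X_f$ is the stable subspace of $A$, $\kappa_f=0$, and $V_f(x)=\sum_{j\ge0}l(A^jx,0)$ for $x\in\mathbb X_f$.

Call $A$ *hyperbolic* if it has no eigenvalue on the unit circle. For such $A$, define
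$$\Phi(z)=R+B^T(z^{-1}I-A^T)^{-1}Q(zI-A)^{-1}B,\qquad L_\infty=\max_{|z|=1}\|\Phi(z)\| .$$
Let $\varrho$ be the largest modulus of a pole of $\Phi$ in the open unit disc, with $\varrho=0$ if there is none. On $\varrho<|z|<1/\varrho$ one has $\Phi(z)=\sum_{j\in\mathbb Z}\Phi_jz^{-j}$. Let $T$ be the block Toeplitz matrix $(\Phi_{i-j})_{0\le i,j<N}$, so that $\|T\|\le L_\infty$.

#### 4.2.1. Stable systems

If $\rho(A)<1$, then (T) means $\mathbb X_f=\mathbb R^n$ and $P=A^TPA+Q$. In this case $\mathcal Z=\mathbb R^n\times\mathbb U^N$ and $\varrho\le\rho(A)$. Substituting $P=\sum_{j\ge0}(A^T)^jQA^j$ gives
$$F=T,\qquad \Phi_j=B^TPA^jB\quad(j\ge1),\qquad H_i=B^TPA^{i+1},\tag{5}$$
where $H_i$ is block row $i$ of $H$. Furthermore, $L_0=L\le L_\infty$ and $L\to L_\infty$ as $N\to\infty$; see [14].

#### 4.2.2. Unstable systems

If $(A,B)$ is stabilizable, $\rho(A)>1$ and $N\ge2$, then
$$L\ge\mathrm{eig}_{\min}(Q)\,\|A^{N-2}B\|^2\ge c\,\rho(A)^{2N},\tag{6}$$
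with $c$ independent of $N$. The second inequality follows by multiplying with a dominant left eigenvector of $A$. The range $(0,2/L)$ thus shrinks exponentially with the horizon. The curvature $L_0$ stays bounded, as the reverse-time argument of [13] shows.

**Lemma 1.** *Let $A$ be hyperbolic and let (T) hold. There is a matrix $\tilde H$, bounded in norm uniformly in $N$, such that*
$$\Pi\nabla V_N(x,q)=\Pi(Tq+\tilde Hx)\quad\text{whenever }\phi(N,x,q)\in\mathbb X_f .$$
*In particular, $L_0\le L_\infty$.*

*Proof.* Extend $q$ by zero to $\mathbb Z$. Let $\mathbf Gq$ be the unique square-summable solution of $s(j+1)=As(j)+Bq(j)$ on $\mathbb Z$. The operator $\mathbf G$ is bounded and has symbol $(zI-A)^{-1}B$. Since $q$ vanishes for $j<0$, the vector $(\mathbf Gq)(0)$ lies in the unstable subspace.

The predicted state trajectory, continued with zero input, is square-summable. For $j\ge0$ it therefore equals $(\mathbf Gq)(j)+A^jx_s$, where $x_s$ is the stable spectral component of $x$. For $d\in\mathcal D$, the sequence $\mathbf Gd$ is the causal response to $d$ and vanishes for $j\le0$. By (T), $V_N$ is the infinite-horizon cost, so
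$$d^T\nabla V_N(x,q)=\langle d,(R+\mathbf G^*Q\mathbf G)q\rangle+\sum_{j\ge0}(\mathbf Gd)(j)^TQA^jx_s .$$
The first term is $d^TTq$. The second is at most $c\|d\|\|x\|$ in modulus, uniformly in $N$, and defines $\tilde H$. Taking $x=0$ and $q=d$ gives $L_0\le L_\infty$. $\square$

## 5. Closed-loop stability of the real-time PGM

### 5.1. General systems

**Theorem 2.** *Under Assumption 1, the closed loop (3) is exponentially stable on $\mathcal Z$ in each of the following cases.*

*(i) $\gamma\in(0,2/L_0)$. If $A$ is hyperbolic and (T) holds, this range contains $(0,2/L_\infty)$ for every $N$.*

*(ii) Assumption 2 holds, $L_0>0$ and $\gamma\in(0,2/L_0+\bar\eta)$, where $\bar\eta>0$ depends on the problem data, including $N$.*

*Proof.* Entry $i$ of $q_0$ is updated and shifted until it is applied as $u_i$. For either choice of sign, this gives
$$\|q_0(i)\|\le\|u_i\|+\sum_{k\le i}\|q_k^+\pm q_k\| .$$
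Consequently,
$$\sqrt{h_0}\le c\Big(\|x_0\|+\sum_{k<N}\big(\|u_k\|+\|q_k^+\pm q_k\|\big)\Big).\tag{7}$$

For (i), use the minus sign. By (2) and (4), $h_k$ is nonincreasing, and the square of the right-hand side of (7) is at most $c(h_0-h_N)$. So $h_k$ contracts by a fixed factor every $N$ samples. The statement on $L_\infty$ is Lemma 1.

For (ii), it remains to treat $\gamma=2/L_0+\eta$ with small $\eta\in[0,1]$. The constants below do not depend on $\eta$. Let $\bar q_k$ be the result of a PGM step of size $2/L_0$ from $(x_k,q_k)$, and put $\Delta_k=h_k-V_N(x_k,\bar q_k)\ge0$. Nonexpansiveness of the projection gives $\|q_k^+-\bar q_k\|\le c\eta\sqrt{h_k}$. Together with (4),
$$h_{k+1}\le(1+c\eta)h_k-\Delta_k-l(x_k,u_k).$$
Thus $h_k\le ch_0$ for $k\le N$, and
$$h_N\le(1+c\eta)h_0-\Sigma,\qquad\Sigma=\sum_{k<N}\big(\Delta_k+l(x_k,u_k)\big).$$

Now use (7) with the plus sign and apply Theorem 1 to $\bar q_k+q_k$:
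$$\sqrt{h_0}\le c\big(\sqrt\Sigma+(h_0\Sigma)^{1/4}+\eta\sqrt{h_0}\big).$$
For $c\eta\le\frac12$ this forces $\Sigma\ge\varepsilon h_0$, with $\varepsilon>0$ independent of $\eta$. For all sufficiently small $\eta$, it follows that $h_N\le(1-\varepsilon/2)h_0$. Iteration completes the proof. $\square$

**Remark 1.** The set $\mathcal Z$ is the set on which the Lyapunov function of [1] is finite. Theorem 2 therefore keeps the algorithm and region of attraction of [1, Theorem 2], enlarges its range of step sizes, and strengthens its conclusion. The margin $\bar\eta$ obtained here may vanish as $N$ grows. For stable systems, the next theorem gives a margin that does not.

### 5.2. Stable systems

For $\varrho<r<1$, define
$$\Lambda(r)=\max\big\{|w|-r\operatorname{Re}w\ \big|\ w=v^*\Phi(z)v,\ |z|=r,\ v\in\mathbb C^m,\ \|v\|=1\big\},$$
$$\beta_\gamma(r)=\max_{|z|=r}\|I-\gamma\Phi(z)\| .$$
The two step-size bounds are
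$$\gamma_{\rm all}=\sup_{\varrho<r<1}\frac{1-r^2}{r\Lambda(r)},\qquad
\gamma_{\rm long}=\sup\{\gamma>0\mid\sigma(\gamma)<1\},$$
where $\sigma(\gamma)=\inf_{\varrho<r<1}r\beta_\gamma(r)$. The function $r\beta_\gamma(r)$ is convex in $\gamma$ and equals $r$ at $\gamma=0$. Hence $\sigma(\gamma)<1$ exactly when $\gamma<\gamma_{\rm long}$.

The condition $\gamma<\gamma_{\rm all}$ says that, on some circle $|z|=r$, the numerical range of $\gamma\Phi(z)$ lies inside the ellipse $|w|+|w-2|=2/r$. As $r\to1$, this ellipse collapses to the segment $[0,2]$, which corresponds to the classical condition. It lies in the disc $|w-1|\le1/r$, so $\gamma_{\rm all}\le\gamma_{\rm long}$ when $m=1$.

For a sequence $y$ on $\mathbb Z$, write $\|y\|_r^2=\sum_jr^{-2j}\|y(j)\|^2$.

**Theorem 3.** *Let $\rho(A)<1$, let (T) hold, and let $\mathbb U$ be any closed convex set containing zero. Then*
$$\gamma_{\rm all}>2/L_\infty .$$
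*Suppose that either*

*(i) $0<\gamma<\gamma_{\rm all}$ and $N\ge1$, or*

*(ii) $0<\gamma<\gamma_{\rm long}$ and $N\ge N_0$, where $N_0$ depends only on $A,B,Q,R$ and $\gamma$.*

*Then there are $r,\lambda\in(0,1)$, independent of $N$ and $\mathbb U$, and a constant $M$ such that*
$$\|x_k\|+\|q_k\|_r\le M\lambda^k\big(\|x_0\|+\|q_0\|_r\big)\qquad\text{for all }x_0\in\mathbb R^n,\ q_0\in\mathbb U^N .$$
*The constant $M$ is independent of $\mathbb U$. If $\varrho=\rho(A)$, it is also independent of $N$.*

*Proof.* In this proof, $c$ is independent of $N$ and $\mathbb U$.

*Step 1: absolute time.* Let $W_k=\{k,\dots,k+N-1\}$. Collect the applied and the planned inputs in one sequence:
$$y_k(j)=\begin{cases}u_j,&0\le j<k,\\ q_k(j-k),&j\in W_k,\\ 0,&\text{otherwise.}\end{cases}$$
Let $\mathbf T$ be convolution with $(\Phi_j)$, and put $f(j)=B^TPA^{j+1}x_0$. Substituting $x_k=A^kx_0+\sum_{j<k}A^{k-1-j}Bu_j$ and using (5) turns (3) into
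$$y_{k+1}(j)=\operatorname{proj}_{\mathbb U}\big(y_k(j)-\gamma(\mathbf Ty_k)(j)-\gamma f(j)\big),\qquad j\in W_k .\tag{8}$$
The increment $d_k=y_{k+1}-y_k$ vanishes outside $W_k$.

By Parseval's identity, $\mathbf T$ is bounded in $\|\cdot\|_r$ for $\varrho<r<1$, and $I-\gamma\mathbf T$ has norm at most $\beta_\gamma(r)$. The restriction $f_k$ of $f$ to $W_k$ satisfies
$$r^k\|f_k\|_r\le\omega_N\|A^kx_0\|,\qquad\omega_N^2=\sum_{i<N}r^{-2i}\|H_i\|^2 .\tag{9}$$
If $r>\rho(A)$, then $\omega_N$ is bounded in $N$.

Put $E_0=\|q_0\|_r+\omega_N\|x_0\|$. It suffices to prove
$$r^k\|y_k\|_r\le c\lambda^kE_0\qquad\text{for some }\lambda\in(\rho(A),1).\tag{10}$$
Indeed, $\|q_k\|_r\le r^k\|y_k\|_r$ and $\|u_k\|\le r^k\|y_{k+1}\|_r$. The bound on $x_k$ then follows by variation of constants.

*Step 2: case (i).* Choose $r$ with $\gamma r\Lambda(r)<1-r^2$. By continuity, there are $t\in(1,1/r)$ and $\varepsilon>0$ such that $\lambda=rt>\rho(A)$ and
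$$1+\gamma\,\frac{\operatorname{Re}w-t|w|}{t^2-1}\ge\varepsilon\tag{11}$$
for every $w$ in the definition of $\Lambda(r)$. When $|\zeta|=t$, the point $1/(\zeta-1)$ lies on the circle with center $1/(t^2-1)$ and radius $t/(t^2-1)$. So (11) implies
$$\operatorname{Re}\,v^*\Big(I+\frac{\gamma\Phi(z)}{\zeta-1}\Big)v\ge\varepsilon\|v\|^2,\qquad|z|=r,\quad|\zeta|=t .\tag{12}$$

The projection in (8) acts on each sample separately, and $y_k(j)\in\mathbb U$. Hence, for all $k$ and $j$,
$$d_k(j)^T\Big(d_k+\gamma\mathbf T\sum_{i<k}d_i\Big)(j)\le-\gamma\,d_k(j)^T(\mathbf Ty_0+f_k)(j).\tag{13}$$
Multiply (13) by $t^{-2k}r^{-2j}$ and sum over all $j$ and over $0\le k\le\bar k$.

Let $D(k,j)=t^{-k}r^{-j}d_k(j)$ for these $k$, and $D(k,j)=0$ otherwise. The left-hand side of the sum is $\langle D,D+\gamma\mathbf KD\rangle$ in $\ell^2(\mathbb Z^2)$. Here $\mathbf K$ is convolution with the summable kernel $\mathbf 1_{k\ge1}t^{-k}r^{-j}\Phi_j$, whose symbol is $\Phi(z)/(\zeta-1)$ on $|z|=r$, $|\zeta|=t$. Therefore
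$$\varepsilon\|D\|^2\le\gamma\|D\|\Big(\sum_{k\ge0}t^{-2k}\|\mathbf Ty_0+f_k\|_r^2\Big)^{1/2}\le c\,\|D\|E_0 .$$
The first inequality follows from Parseval's identity, (12) and the Cauchy–Schwarz inequality. The second follows from $t>1$, (9) and $\lambda>\rho(A)$.

Since $\bar k$ is arbitrary, $\|d_k\|_r\le ct^kE_0$. Summing the increments gives $\|y_k\|_r\le ct^kE_0$, which is (10).

*Step 3: case (ii).* By continuity, there are radii $\varrho<r<s<1$ and a $\lambda<1$ with
$$\lambda>\max\{s,\ \rho(A),\ r\beta_\gamma(r),\ s\beta_\gamma(s)\}.$$
Put $a_k=r^k\|y_k\|_r$ and $b_k=s^k\|d_k\|_s$. Then
$$\begin{aligned}
a_{k+1}&\le r\beta_\gamma(r)\,a_k+\gamma\omega_N\|A^kx_0\|+\sum_{0\le j<k}r^{k+1-j}\|u_j\|,\\
b_{k+1}&\le s\beta_\gamma(s)\,b_k+s^{1-N}r^{N-2}a_{k+2},\\
\|u_k\|&\le r^ka_0+\sum_{i\le k}s^{k-i}b_i .
\end{aligned}$$

The first inequality follows from (8), (9) and $\|\operatorname{proj}_{\mathbb U}(v)\|\le\|v\|$. Its last term accounts for the entries before $W_k$.

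For the second, subtract two consecutive instances of (8). Nonexpansiveness gives
$$\|d_{k+1}(j)\|\le\|((I-\gamma\mathbf T)d_k)(j)\|,\qquad j\in W_k\cap W_{k+1}.$$
The only remaining entry is $d_{k+1}(k+N)=y_{k+2}(k+N)$, whose norm is at most $r^{N-2}a_{k+2}$.

The third inequality follows from $u_k=y_0(k)+\sum_{i\le k}d_i(k)$.

Now fix $\bar k$ and define
$$\bar a=\max_{k\le\bar k+1}\lambda^{-k}a_k,\qquad \bar b=\max_{k\le\bar k}\lambda^{-k}b_k,\qquad \bar u=\max_{k\le\bar k}\lambda^{-k}\|u_k\| .$$
Note that $b_0\le\|y_0\|_r+\|y_1\|_r\le cE_0$. Summing geometric series yields
$$\bar a\le c(E_0+\bar u),\qquad\bar b\le cE_0+c\,(r/s)^N\bar a,\qquad\bar u\le E_0+c\,\bar b,$$
with $c$ independent of $\bar k$. Thus $\bar a\le cE_0+c(r/s)^N\bar a$. Choosing $N_0$ with $c(r/s)^{N_0}\le\frac12$ proves (10).

*Step 4: $\gamma_{\rm all}>2/L_\infty$.* For a unit vector $v$, put $\varphi(\theta)=v^*\Phi(e^{\mathrm i\theta})v$. This function is analytic in a strip around the real axis, and $\alpha\le\varphi\le L_\infty$ on that axis. Let $K$ bound $|\varphi''|$ on a smaller strip, uniformly in $v$. Taylor's formula for the nonnegative function $L_\infty-\varphi$ gives
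$$\varphi'(\theta)^2\le2K(L_\infty-\varphi(\theta)),\qquad\theta\in\mathbb R .$$

Let $r=e^{-\delta}$ and $w=\varphi(\theta+\mathrm i\delta)=\varphi(\theta)+\mathrm i\delta\varphi'(\theta)+O(\delta^2)$. For small $\delta$ one has $\operatorname{Re}w\ge\alpha/2$, and
$$\begin{aligned}
|w|-r\operatorname{Re}w&\le(1-r)\operatorname{Re}w+(\operatorname{Im}w)^2/\alpha\\
&\le(1-r)\varphi(\theta)+\tfrac{4K\delta^2}{\alpha}\big(L_\infty-\varphi(\theta)\big)+O(\delta^3)\\
&\le(1-r)\big(L_\infty+O(\delta^2)\big).
\end{aligned}$$
The last inequality holds as soon as $4K\delta^2/\alpha\le1-r$. Hence
$$\gamma_{\rm all}\ge\frac{1+e^{\delta}}{L_\infty+O(\delta^2)},$$
which exceeds $2/L_\infty$ for small $\delta>0$. $\square$

**Remark 2.** Fix $\gamma\in(2/L_\infty,\gamma_{\rm all})$ and let $0\in\operatorname{int}\mathbb U$. For all large $N$, the minimizer at $x=0$ is an unstable fixed point of the PGM, yet the closed loop is globally exponentially stable. The weighted norm shows the price: an error in $q_0(i)$ enters the bound with a factor $r^{-i}$. The initialization $q_0=0$ avoids this factor, but rounding errors near the end of a long horizon would be subject to it.

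### 5.3. Sharpness of the bounds

Throughout this subsection, $m=1$, $A$ is hyperbolic, (T) holds and $0\in\operatorname{int}\mathbb U$. Put
$$\Theta(z)=z(1-\gamma\Phi(z)),\qquad\Theta_k=\frac1{2\pi}\int_0^{2\pi}\Theta(re^{\mathrm i\theta})^k\,d\theta .$$
By Cauchy's theorem, $\Theta_k$ does not depend on $r\in(\varrho,1]$.

**Lemma 2.** *If $|\Theta_k|>1$ for some $k$, the origin of (3) is unstable for all sufficiently large $N$. Such a $k$ exists if the maximum of $|\Theta|$ on some circle $|z|=r\in(\varrho,1]$ exceeds one and is attained at a point $z_0$ with $\Theta'(z_0)=0$.*

*Proof.* The subspace $\mathcal S=\{(x,q)\mid\phi(N,x,q)\in\mathbb X_f\}$ has codimension at most $n$. Near the origin, the input constraints are inactive. By Lemma 1, the closed loop there is the restriction to $\mathcal S$ of the linear map
$$M_N(x,q)=(Ax+Bq^+(0),\,Sq^+),\qquad q^+=q-\gamma\Pi(Tq+\tilde Hx),$$
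where $S$ is the shift that appends a zero. This map leaves $\mathcal S$ invariant.

Let $\Xi$ be the orthogonal projector on $\mathcal S$. The matrices $M_N\Xi$ and $\operatorname{diag}(0,S(I-\gamma T))$ are bounded uniformly in $N$. Their difference has rank at most $4n$, because $I-\Pi$ and $I-\Xi$ have rank at most $n$. For fixed $k$, the traces of their $k$th powers thus differ by $O(1)$.

Each diagonal entry of $(S(I-\gamma T))^k$ is a partial sum of the absolutely convergent series for the constant Laurent coefficient of $\Theta^k$. It tends to $\Theta_k$ as its distance from both ends of the horizon grows. Hence
$$\operatorname{tr}(M_N\Xi)^k=N\Theta_k+o(N).$$
If $|\Theta_k|>1$, the modulus of this trace exceeds $N+n$ for large $N$. Then $M_N$ has an eigenvalue outside the closed unit disc on $\mathcal S$, and the origin is unstable.

For the second statement, write $z_0=re^{\mathrm i\theta_0}$ and $g(\theta)=\Theta(re^{\mathrm i\theta})/\Theta(z_0)$, so that $|g|\le1$. For $\varepsilon>0$,
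$$\sum_{k\ge0}\frac{\Theta_k}{\big((1+\varepsilon)\Theta(z_0)\big)^k}=\frac1{2\pi}\int_0^{2\pi}\frac{1+\varepsilon}{1+\varepsilon-g(\theta)}\,d\theta .$$
The integrand has positive real part. On $|\theta-\theta_0|\le\sqrt\varepsilon$ one has $|1-g|\le c\varepsilon$, so the real part is at least $c/\varepsilon$ there. The integral is therefore unbounded as $\varepsilon\to0$. If $|\Theta_k|\le1$ for all $k$, the series would remain bounded, since $|\Theta(z_0)|>1$. $\square$

The threshold takes a closed form for the following systems.

**Assumption 3.** *$Q=C^TC$, where every entry of $C(zI-A)^{-1}B$ has nonnegative Laurent coefficients on the unit circle.*

For stable $A$, this means that the impulse responses $CA^jB$ are nonnegative. It holds, for instance, for nonnegative $A$ and $B$ with diagonal $Q$. Under Assumption 3, define
$$\gamma^*=\sup_{\varrho<r<1}\frac{1+r}{r\,\Phi(r)},\qquad\mu(r)=-\frac{r\Phi'(r)}{\Phi(r)} .\tag{14}$$

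**Lemma 3.** *Let Assumption 3 hold, $\varrho<r<1$ and $\mu(r)\le1$. Put $\chi=\frac{1-r}{1+r}$. For $|z|=r$, the ratio $\Psi=\Phi(z)/\Phi(r)$ satisfies*
$$(\operatorname{Im}\Psi)^2\le(1-r^2)(1-\operatorname{Re}\Psi)(\chi+\operatorname{Re}\Psi).\tag{15}$$
*Consequently, $\Lambda(r)=(1-r)\Phi(r)$.*

*Proof.* Write $\Phi(z)=\sum_iG_i(z)G_i(1/z)$, where the $G_i$ are $\sqrt R$ and the nonzero entries of $C(zI-A)^{-1}B$. Their coefficients are nonnegative, so their Laurent series converge on the same annulus as that of $\Phi$.

Fix $i$ and write $G_i(z)=\sum_jg_jz^{-j}$. On the support of $(g_j)$, define the probability distributions
$$p_j^{\pm}=\frac{g_jr^{\mp j}}{G_i(r^{\pm1})},\qquad\pi_j=\frac{p_j^++p_j^-}2 .$$
Then $p_j^\pm=\pi_j(1\pm\tau_j)$, with $\tau_j=\tanh(\delta j+\text{const})$ and $\delta=-\ln r$. In particular, $\tau_j$ is increasing, and
$$|\tau_j-\tau_{j'}|\le2\tanh(\delta/2)\,|j-j'|=2\chi|j-j'| .$$
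Let $\mathbb E$ denote expectation for independent $j,j'$ with distribution $\pi$. Since $\mathbb E\tau_j=0$,
$$v_i:=\mathbb E\tau_j^2=\tfrac12\mathbb E(\tau_j-\tau_{j'})^2\le\chi\,\mathbb E\big[(j-j')(\tau_j-\tau_{j'})\big]=\chi\mu_i,$$
where $\mu_i=\sum_jj(p_j^+-p_j^-)=-r\frac{d}{dr}\ln\big(G_i(r)G_i(1/r)\big)$. The weights $n_i=G_i(r)G_i(1/r)/\Phi(r)$ sum to one, and $\sum_in_i\mu_i=\mu(r)$. Hence $\sum_in_iv_i\le\chi$.

For $z=re^{\mathrm i\theta}$, put $a_i=\mathbb Ee^{-\mathrm ij\theta}$ and $b_i=\mathbb E[\tau_je^{-\mathrm ij\theta}]$. Then
$$\Psi=\sum_in_i(a_i+b_i)\overline{(a_i-b_i)} .$$
With $X=\sum_in_i|a_i|^2$ and $Y=\sum_in_i|b_i|^2$, this gives
$$\operatorname{Re}\Psi=X-Y,\qquad|\operatorname{Im}\Psi|\le2\sum_in_i|a_i||b_i| .$$
Because $b_i$ is a covariance, $|b_i|^2\le v_i(1-|a_i|^2)$. Equivalently, $|a_i|^2|b_i|^2\le(1-|a_i|^2)(v_i-|b_i|^2)$. The Cauchy–Schwarz inequality now yields
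$$(\operatorname{Im}\Psi)^2\le4\min\{XY,\ (1-X)(\chi-Y)\},\qquad 0\le X\le1,\quad0\le Y\le\chi .$$

Note that $1-r^2=4\chi/(1+\chi)^2$, and distinguish two cases.

- If $Y\le\chi(1-X)$, then $1-X+Y\ge(1+\chi)Y/\chi$ and $\chi+X-Y\ge(1+\chi)X$. The right-hand side of (15) is at least $4XY$.
- If $Y\ge\chi(1-X)$, then $1-X+Y\ge(1+\chi)(1-X)$ and $\chi+X-Y\ge(1+\chi)(\chi-Y)/\chi$. The right-hand side is at least $4(1-X)(\chi-Y)$.

This proves (15). Rearranged, it reads $|\Psi|^2\le(1-r+r\operatorname{Re}\Psi)^2$, and the bracket is positive because $\operatorname{Re}\Psi\ge-\chi$. So $|\Psi|-r\operatorname{Re}\Psi\le1-r$, with equality at $z=r$. $\square$

**Theorem 4.** *Let $m=1$, let $A$ be hyperbolic, let (T) hold and let $0\in\operatorname{int}\mathbb U$. The origin of (3) is unstable for all sufficiently large $N$ in each of the following cases.*

*(i) $\sigma(\gamma)>1$, the infimum defining $\sigma(\gamma)$ is attained at some $r$, and on $|z|=r$ the maximum of $|1-\gamma\Phi|$ is attained at only one point or one conjugate pair.*

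*(ii) Assumption 3 holds and $\gamma>\gamma^*$.*

*Proof.* For (i), let $z_0$ be a maximizer. The angular derivative of $|\Theta|$ vanishes at $z_0$, and the radial derivative is the same at $z_0$ and $\bar z_0$. If the radial derivative were nonzero, a small change of $r$ would lower the maximum over the whole circle. This contradicts the choice of $r$. So $\Theta'(z_0)=0$, and Lemma 2 applies.

For (ii), definition (14) gives
$$-\Theta(r)=r(\gamma\Phi(r)-1)\ge\gamma/\gamma^*>1,\qquad\varrho<r\le1 .\tag{16}$$
If $\Phi$ is a Laurent polynomial of degree at most one, then $|\Theta_1|=\lim_{r\to0}|\Theta(r)|>1$ and Lemma 2 applies.

Otherwise, $-\Theta(r)\to\infty$ as $r\downarrow\varrho$, because the coefficients $\Phi_j$ are nonnegative. Since $\Phi'(1)=0$, the function $-\Theta(r)$ has positive derivative at $r=1$. It therefore has a minimizer $r\in(\varrho,1)$, at which $\Theta'(r)=0$.

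With $\mu=\mu(r)$, this equation reads $\gamma\Phi(r)(1-\mu)=1$. Thus $\mu<1$, and (16) becomes $r\mu/(1-\mu)>1$, that is, $1-2\mu<-\chi$. By (15), $\Psi$ lies in the disc with diameter $[-\chi,1]$, and hence in the disc with diameter $[1-2\mu,1]$. For $|z|=r$ it follows that
$$|\Theta(z)|=r\gamma\Phi(r)\,|\Psi-(1-\mu)|\le r\gamma\Phi(r)\mu=|\Theta(r)| .$$
Lemma 2 applies with $z_0=r$. $\square$

**Corollary 1.** *Let $m=1$ and $\rho(A)<1$, let (T) and Assumption 3 hold, and let $0\in\operatorname{int}\mathbb U$. Then*
$$\gamma_{\rm all}=\gamma_{\rm long}=\gamma^*>2/L_\infty .$$
*For $0<\gamma<\gamma^*$, the closed loop is globally exponentially stable for every $N$. For $\gamma>\gamma^*$, it is unstable for all sufficiently large $N$.*

*Proof.* Put $\psi(r)=(1+r)/(r\Phi(r))$. Then $r\psi'(r)/\psi(r)=\mu(r)-1/(1+r)$, so $\psi$ increases wherever $\mu>1$. Since $\mu(1)=0$, the supremum in (14) can be restricted to radii with $\mu(r)\le1$. At these radii, Lemma 3 gives
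$$\frac{1-r^2}{r\Lambda(r)}=\psi(r).$$
Hence $\gamma^*\le\gamma_{\rm all}\le\gamma_{\rm long}$, while (16) gives $\gamma_{\rm long}\le\gamma^*$. The remaining statements are Theorems 3(i) and 4(ii). $\square$

## 6. Numerical results

The bounds are evaluated for $x_{k+1}=ax_k+u_k$ with $a>0$, $a\ne1$, $Q=R=1$, $\mathbb U=[-1,1]$ and terminal ingredients (T). Assumption 3 holds with $C=1$ for $a<1$ and $C=-1$ for $a>1$. Furthermore,
$$\Phi(r)=1+\frac{r}{(r-a)(1-ar)},\qquad L_\infty=1+\frac1{(1-a)^2}.$$
The values below are rounded evaluations of these formulas and of (14).

### 6.1. Stable system

Table 1 compares the largest bound that [1] certifies for all horizons with the exact threshold of Corollary 1.

| $a$ | $0.5$ | $0.25$ | $0.1$ | $0.01$ |
|---|---|---|---|---|
| $2/L_\infty$, from [1] | 0.40 | 0.72 | 0.90 | 0.99 |
| $\gamma^*$, exact | 0.42 | 0.91 | 1.99 | 17.4 |

*Table 1: Step-size bounds that hold for all horizons.*

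The ratio is unbounded. For $a<1/2$, the choice $r=2a$ in (14) gives $\gamma^*\ge1/(6a)$, whereas $2/L\le1$ for every $N$. For the slower systems the gain is small, and Corollary 1 shows that no other analysis can increase it.

### 6.2. Unstable system

For $a=2$ and $N=20$, inequality (6) gives $L\ge4^{18}$. The result of [1] then requires $\gamma<3\cdot10^{-11}$. Theorem 2 gives exponential stability on $\mathcal Z$ for all $\gamma\in(0,1)$ and every $N$. By Theorem 4(ii), no bound valid for all horizons can exceed $\gamma^*\approx1.07$.

## 7. Conclusion

The convergence limit of the PGM is not the stability limit of the real-time PGM. Under the assumptions of [1] and a regularity condition that covers polyhedral constraints, exponential stability persists strictly beyond it. For stable systems with the terminal ingredients (T), two frequency-domain tests give horizon-independent step-size bounds. For single-input systems with nonnegative impulse responses, both equal the exact threshold (14).

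The exact threshold remains open for multi-input systems, for single-input systems outside the cases of Theorem 4, and for unstable systems. For hyperbolic unstable single-input systems that satisfy Assumption 3, it lies between $2/L_\infty$ and $\gamma^*$.
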